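# Robust Submodular Sensor Selection Beyond Matroids: Sparse Exchanges Suffice

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the selection of non-interfering sensors that serve many targets, each with a monotone submodular objective. Existing guarantees decay with the number of matroids, or a related local parameter, needed to describe the interference graph. We show that a weaker condition is enough. Suppose that the conflicts between any two feasible selections have average degree at most a known number $d$. For every fixed $d$, a randomized polynomial-time algorithm then gives a constant fraction of the targets a constant fraction of the max-min optimum, with no interference. For $n$ sensors, both fractions are $2^{-O(d^2)}$ in time $n^{O(d)}$, and $2^{-O(d)}$ in time $n^{2^{O(d)}}$. The same guarantees hold for maximizing one monotone submodular function, and to our knowledge they are new even for linear weights. We also prove a nearly exponential lower bound on the loss. Unless NP has randomized quasi-polynomial algorithms, no algorithm running in time $n^{\mathrm{poly}(d)}$ guarantees $2^{-d^{1-\epsilon}}$ for any fixed $\epsilon>0$.**

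## I. Introduction

In many sensor fields, some pairs of sensors cannot operate together. Powers, Bilmes, Krout and Atlas [1] asked how to choose compatible sensors so that the worst-served target is served well. The Saturate algorithm [2] handles such objectives by enlarging the solution, which here would introduce interference. Their algorithm MatSat keeps the constraint and gives up some targets instead. It turns an $\alpha$-approximation for one submodular function into a selection that reaches $\beta$ times the optimum for a fraction $(\alpha-\beta)/(1-\beta)$ of the targets.

Everything therefore depends on $\alpha$. In [1], the feasible sets are written as an intersection of $k$ matroids [3], and the greedy algorithm gives $\alpha=1/(k+1)$ [4]. However, $k=n-1$ already when one sensor interferes with $n-1$ mutually compatible ones. This leaves open which interference patterns allow a guarantee independent of the size of the field.

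The most general answer we know is due to Chekuri and Quanrud [5]. They obtain $\alpha=\Omega(1/k)$ for *$k$-perfectly orientable* graphs [6], given the orientation. In these graphs the conflicts can be directed so that no sensor points to more than $k$ mutually compatible sensors. The class contains the graphs described by $k$ matroids and the inductively $k$-independent graphs [7]. The orientation supplies one packing constraint per sensor, and the algorithm rounds the resulting relaxation.

This paper assumes only that any two feasible sets conflict sparsely on average. The assumption supplies no orientation, and a good one need not exist. Our algorithm, ExchangeCut, discovers packing constraints as it runs. Given a fractional solution that is too crowded to round, it finds a valid inequality that the solution violates.

The analysis builds on work about dense induced bipartite subgraphs [8]–[13]. The closest structural result is that of Hunter, Milojević, Sudakov and Tomon [12]: a graph of large average degree contains either a dense patch or a $C_4$-free induced subgraph of large average degree. We need a weighted statement of this kind, with explicit bounds, in which the dense patch yields an efficiently computable cut.

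Section II defines the exchange condition. Section III describes sensor fields that satisfy it. Section IV presents the algorithm, and Section V proves the hardness result.

## II. Submodularity and Exchange Density

Let $V$ be a set of $n$ sensors. The *interference graph* $G=(V,E)$ joins two sensors when they conflict. It is the complement of the independence graph of [1]. A selection is feasible when it is *stable*, meaning that it spans no edge. We write $N(v)$ for the neighbors of $v$. For $x\in\mathbb R^V_{\ge0}$ and $W\subseteq V$, let

$$x(W)=\sum_{v\in W}x_v,\qquad e_x(W)=\sum_{uv\in E(G[W])}x_ux_v .$$

Every objective $f$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. We write $f(v|A)=f(A\cup\{v\})-f(A)$.

The *exchange density* $d(G)$ is the largest average degree of $G[I\cup J]$ over stable sets $I,J$ that are not both empty. Equivalently, it is the largest average degree of an induced bipartite subgraph. Our algorithms receive an integer $d$ with $1\le d\le n$ and the promise that $d(G)\le d$.

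**Proposition 1.** *If the stable sets of $G$ form an intersection of $k$ matroids, then $d(G)\le k$. If $G$ is $k$-perfectly orientable, then $d(G)\le 2k$. For every $k$, some graph with $d(G)<3$ is not $k$-perfectly orientable.*

***Proof*** In the first case, every edge is a circuit of one of the matroids. Adding $v$ to a stable set creates at most one circuit per matroid, so $v$ has at most $k$ neighbors in that set. In the second case, every induced bipartite subgraph inherits an orientation with out-degree at most $k$.

For the last claim, take a finite covering graph of $K_m$ with girth greater than $2m$, and turn each of its $m$ fibers into a clique. An induced bipartite subgraph has at most two vertices per fiber. Its edges therefore form the union of a forest and a matching, so $d(G)<3$. In any orientation, some vertex has at least $(m-1)/2$ out-neighbors along edges of the cover. These out-neighbors are pairwise nonadjacent. Take $m>2k+1$. ∎

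We will use two consequences of the promise. Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of stable sets. For a stable set $S$, define

$$H(S)=\{v\in V:\ |N(v)\cap S|>d\}.$$

**Lemma 1.** *Every $y\in\mathrm{STAB}(G)$ satisfies*

$$2e_y(W)\le d\,y(W)\quad\text{for all }W\subseteq V, \tag{1}$$

$$y(H(S))\le |S|\quad\text{for all stable }S. \tag{2}$$

***Proof*** Draw stable sets $I,J\subseteq W$ independently, each with marginals $y$ on $W$. Every edge of $G[I\cup J]$ has exactly one ordering $(u,v)$ with $u\in I$ and $v\in J$. The expected number of edges is thus $2e_y(W)$. It is at most $\frac d2\,\mathbb E|I\cup J|\le d\,y(W)$, which proves (1).

For (2), let $S$ be nonempty, and note that $H(S)$ is disjoint from $S$. If a stable set contained $|S|$ vertices of $H(S)$, these vertices and $S$ would induce a bipartite graph with $2|S|$ vertices and more than $d|S|$ edges. ∎

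Finally, we measure how crowded a vector $x\ge0$ is. Repeatedly delete a vertex whose remaining neighbors have the least $x$-mass. This gives the *peeling order*. Let $N^+(v)$ be the neighbors of $v$ that come later in this order, and put

$$\mathrm{width}(x)=\max_v x(N^+(v)).$$

At the step that attains the maximum, the remaining set $C$ satisfies

$$x(N(v)\cap C)\ge \mathrm{width}(x)\quad\text{for all }v\in C. \tag{3}$$

By (1) and (3), every point of $\mathrm{STAB}(G)$ has width at most $d$.

## III. Application to Interfering Sensor Fields

For $M$ targets with objectives $f_1,\dots,f_M$, the robust optimum is

$$\mathrm{OPT}=\max_{B\text{ stable}}\ \min_i f_i(B).$$

In ping sequence optimization [1], $f_i(B)=1-\prod_{v\in B}(1-P_{i,v})$ is the probability that the buoys in $B$ detect target $i$.

Exchange density is bounded in several broad families. A class closed under induced subgraphs is *degree-bounded* if, for each $t$, its members with no $K_{t,t}$ subgraph have bounded average degree. In an induced bipartite subgraph, every $K_{t,t}$ is induced. Hence a degree-bounded class that excludes one induced $K_{t,t}$ has bounded exchange density.

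Classes that exclude an induced forest [14] or all induced subdivisions of a fixed graph [15] are degree-bounded. So are intersection graphs of path-connected regions in the plane (see [12]). Thus the sensors may have planar interference zones of arbitrary shapes and sizes, with a conflict whenever two zones meet. We only require that no $t$ compatible sensors all conflict with each of $t$ other compatible sensors.

Theorem 1 below also gives a classification.

**Corollary 1.** *Let $\mathcal H$ be a finite set of forbidden induced subgraphs that includes a complete bipartite graph. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Monotone submodular maximization over the stable sets of $\mathcal H$-free graphs has a randomized polynomial-time constant-factor approximation if and only if $\mathcal H$ includes a forest.*

***Proof*** If $\mathcal H$ includes a forest, the exchange density is bounded and Theorem 1 applies. Otherwise all graphs of some fixed large girth are $\mathcal H$-free. On those graphs, maximum stable set is hard to approximate within $n^{\Omega(1)}$ [16]. ∎

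The ring-shaped interference of [1] can have large exchange density, since two tight clusters of buoys may conflict completely. Identical rings, however, reduce directly to the case $d=1$. Suppose that buoys conflict at distances in $[a,b]$, where $a>0$. Color a square grid of side $a/2$ with period $3\times3$, and a grid of side $b/2$ with period $4\times4$. Within each of the 144 joint color classes, two buoys conflict exactly when they share a square of the second grid but not of the first. Merging the buoys that share both squares leaves a disjoint union of cliques. By subadditivity, restricting a submodular objective to the best class loses a factor of at most 144.

## IV. Selection by Exchange Cuts (ExchangeCut)

We first treat linear weights. The goal is a fractional solution of high weight and bounded width. Bounded width is not a convex condition, so we use the round-or-cut method [17].

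Set

$$\Delta=2^{700d},\qquad p=\frac1{20\Delta^2},\qquad T=\frac{2d}{p}.$$

The algorithm has two settings:

$$(\ell,K)=(d+1,\ T^{d+1})\qquad\text{or}\qquad(\ell,K)=(T,\ T).$$

In either setting let $D=2K/p$. Thus $D=2^{O(d^2)}$ in the first and $D=2^{O(d)}$ in the second. Define

$$P=\{x\in[0,1]^V:\ x(H(S))\le|S|\text{ for all stable }S\text{ with }|S|\le\ell\}.$$

By (2), $P$ contains $\mathrm{STAB}(G)$. Every $x\in P$ also satisfies

$$x(H(S))\le K\quad\text{for all stable }S\text{ with }|S|=T. \tag{4}$$

This is immediate in the second setting. In the first, $H(S)$ is the union of the sets $H(S')$ over the $(d+1)$-subsets $S'$ of $S$, and $(d+1)\binom T{d+1}\le K$.

**Algorithm 1** ExchangeCut $(x)$

1. If $x\notin P$, **return** a violated constraint of $P$.
2. Compute the peeling order of $x$. If $\mathrm{width}(x)\le D$, **accept** $x$.
3. Set $z\leftarrow Dx/\mathrm{width}(x)$.
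4. For each $v\in V$, set $U_v\leftarrow\{u\in V:\ z(N(u)\cap N^+(v))>pD\}$.
5. Find $v$ with $z(U_v)>T$ and **return** the constraint $x(U_v)\le T$.

If line 3 is reached, then $z\le x$, so $z\in P$ and $x$ violates the constraint of line 5. The vector $z$ has the same peeling order as $x$ and has width exactly $D$. We must show that the constraint is valid and that line 5 always finds a vertex.

**Lemma 2.** *No set $U_v$ contains a stable set of size $T$.*

***Proof*** Suppose that $S\subseteq U_v$ is stable and $|S|=T$. Let $W=N^+(v)$, so $z(W)\le D$. A vertex outside $H(S)$ has at most $d$ neighbors in $S$. By (4),

$$TpD<\sum_{w\in W}z_w\,|N(w)\cap S|\le dD+T\,z(H(S))\le dD+TK=TpD,$$

a contradiction. ∎

The next lemma uses a theorem of Martinsson [10, Theorem 1.3], in the following special case. *Suppose that a triangle-free graph has an ordering in which each vertex has at most $k$ later neighbors, and that $\pi\in[0,1]$ satisfies $\pi\le(1-\pi)^k$. Then some random stable set contains each vertex with probability at least $0.196\,\pi$.*

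Our passage to a triangle-free subgraph by sampling follows Harris [11]. Obtaining a dense bipartite subgraph from a fractional coloring is an idea of Esperet, Kang and Thomassé [8].

**Lemma 3.** *If $d(G)\le d$ and line 3 is reached, then $z(U_v)>T$ for some $v$.*

***Proof*** Suppose that $z(U_v)\le T$ for all $v$. Splitting $N^+(v)$ according to membership in $U_v$, and using $T\le K\le pD$, gives

$$e_z(N^+(v))\le\tfrac12\,(T\cdot D+D\cdot pD)\le pD^2. \tag{5}$$

Let $C$ be the set in (3) for $z$. Then $z(C)>0$ and $e_z(C)\ge Dz(C)/2$. Moreover, $N^+(v)\subseteq C$ for every $v\in C$.

Put $s=\Delta/D\le1$. Form $R\subseteq C$ by taking each $v$ independently with probability $sz_v$, and let $\nu=sz(C)=\mathbb E|R|$. Call $v\in R$ *bad* if $N^+(v)\cap R$ has more than $10\Delta+1$ vertices or spans an edge. Let $\Gamma$ be the graph induced by the vertices of $R$ that are not bad. Each vertex of $\Gamma$ has at most $k=11\Delta$ later neighbors. Also, $\Gamma$ is triangle-free, since the first vertex of a triangle would be bad.

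Fix an edge $uv$ of $G[C]$ with $u$ earlier, and condition on $u,v\in R$. We bound the ways in which this edge can be lost.

- For each endpoint, the number of sampled later neighbors other than $v$ has mean at most $\Delta$. It exceeds $10\Delta$ with probability at most $1/10$.
- For each endpoint, (5) shows that its sampled later neighbors span an edge avoiding $v$ with probability at most $s^2pD^2=1/20$.
- The set $N^+(u)\cap R$ spans an edge containing $v$ with probability at most $s\,z(N(v)\cap N^+(u))$.

Summing over the edges, and using (5) again,

$$\begin{aligned}
\mathbb E|E(\Gamma)|&\ge0.7\,s^2e_z(C)-2s^3\sum_{u\in C}z_u\,e_z(N^+(u))\\
&\ge0.35\,\Delta\nu-0.1\,\nu>\frac{\Delta}{4}\,\mathbb E|V(\Gamma)|.
\end{aligned}$$

Fix an outcome with $|E(\Gamma)|>\frac\Delta4|V(\Gamma)|$.

Take $\pi=(\ln k)/(4k)$. Then $(1-\pi)^k\ge e^{-2k\pi}=k^{-1/2}\ge\pi$. Let $\theta=(\ln k)/(21k)\le0.196\,\pi$. Since $\mathrm{STAB}(G)$ is down-closed, Martinsson's theorem shows that it contains the vector equal to $\theta$ on $V(\Gamma)$ and zero elsewhere. Now (1) gives $2\theta^2|E(\Gamma)|\le d\,\theta|V(\Gamma)|$. Hence

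$$d\ge\frac{\theta\Delta}{2}=\frac{\ln k}{462}>d,$$

because $\ln k>700d\ln2>462d$. This is a contradiction. ∎

**Lemma 4.** *Given nonnegative rational weights $w$, a stable set of weight at least $1/(2D+2)$ times the maximum can be found deterministically, in time $n^{O(\ell)}$ times a polynomial in the input length.*

***Proof*** Let $w^*$ be the maximum weight. For a threshold $\lambda$, consider the polytope of points $x\in P$ that satisfy $w\cdot x\ge\lambda$ and also $x(U)\le T$ for every set $U$ with no stable subset of size $T$. It is nonempty when $\lambda\le w^*$.

Run the ellipsoid method [18] on this polytope. At each query point, check $w\cdot x\ge\lambda$ and then call Algorithm 1. By Lemmas 2 and 3, each point is either accepted or separated by a defining inequality. Therefore, when $\lambda\le w^*$, some point is accepted after polynomially many queries. Trying $\lambda=2^j\max_vw_v$ for $0\le j\le\log_2n$ yields $x\in[0,1]^V$ with $w\cdot x\ge w^*/2$ and width at most $D$.

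We round $x$ by the fractional local ratio method [19]. In peeling order, set

$$a_v=\max\Big\{0,\ w_v-\sum_{u:\,v\in N^+(u)}a_u\Big\}.$$

In reverse order, add $v$ to an initially empty set $I$ whenever $a_v>0$ and no neighbor of $v$ has been added. Each $u$ with $a_u>0$ lies in $I$ or has a later neighbor in $I$. Hence $w(I)\ge\sum_ua_u$. On the other hand,

$$w\cdot x\le\sum_ua_u\big(x_u+x(N^+(u))\big)\le(D+1)\sum_ua_u .\qquad∎$$

To pass to submodular objectives, we combine continuous greedy [20] with the rounding rule used in [5]. The peeling order takes the place of the orientation.

**Lemma 5.** *Suppose that $d(G)\le d$ and that a subroutine finds a stable set of weight at least $1/\rho$ times the maximum, for any nonnegative weights. With polynomially many calls and polynomial additional time, one can find with high probability a stable set $B$ with $f(B)\ge f^*/(64d\rho)$. Here $f^*$ is the maximum of $f$ over stable sets.*

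***Proof*** We may assume $\rho\le n$, since the heaviest vertex achieves that factor. Let $R(y)$ contain each $v$ independently with probability $y_v$, and let $F(y)=\mathbb Ef(R(y))$.

Start at $y=0$ and repeat the following step $2n$ times. Estimate each $g_v=\mathbb Ef(v|R(y))$ by sampling, to within $\eta=\max_vf(\{v\})/(8n\rho)$. Call the subroutine on the estimates to obtain $I$, and add $\mathbf 1_I/(2n)$ to $y$. Polynomially many samples make all estimates accurate with probability at least $1/2$. Assume that they are.

While $F(y)\le f^*/2$, submodularity shows that an optimal set has $g$-weight at least $f^*/2$. Thus $g(I)\ge f^*/(2\rho)-2n\eta\ge f^*/(4\rho)$. The new random set stochastically dominates the union of $R(y)$ with an independent copy of $R(\mathbf 1_I/(2n))$. Counting only the outcomes in which that copy is a singleton, $F$ increases by at least

$$\frac1{2n}\Big(1-\frac1{2n}\Big)^{n-1}g(I)\ge\frac{f^*}{16n\rho}.$$

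The final point therefore has $F(y)\ge f^*/(8\rho)$. It lies in $\mathrm{STAB}(G)$, so its width is at most $d$.

Draw $R=R(y/(2d))$. Using the peeling order of $y$, let $B=\{v\in R:\ N^+(v)\cap R=\emptyset\}$. This set is stable. Let $R_{<v}$ be the part of $R$ before $v$. Submodularity gives $f(B)\ge\sum_{v\in B}f(v|R_{<v})$. The event $N^+(v)\cap R=\emptyset$ has probability at least $1/2$ and depends only on vertices after $v$. Since $F$ is concave along nonnegative directions,

$$\mathbb Ef(B)\ge\tfrac12F\big(y/(2d)\big)\ge\frac{F(y)}{4d}\ge\frac{f^*}{32d\rho}.$$

As $f(B)\le f^*$, the value $f^*/(64d\rho)$ is reached with probability at least $1/(64d\rho)$. Repeat the whole procedure and keep the best set. ∎

We can now state the main result. Running times omit factors polynomial in $M$, $1/\epsilon$ and the length of the oracle values.

**Theorem 1.** *Given $G$ and $d$ with $d(G)\le d$, a monotone submodular function can be maximized over the stable sets of $G$, with high probability, with each of the following guarantees $\alpha$:*

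1. *$\alpha=2^{-O(d^2)}$ in time $n^{O(d)}$;*
2. *$\alpha=2^{-O(d)}$ in time $n^{2^{O(d)}}$;*
3. *$\alpha=1/(64d)$ in polynomial time, given an exact solver for maximum weight stable set in $G$.*

*In each case, given $f_1,\dots,f_M$ and $\epsilon>0$, one can also find with high probability a single stable set $B$ with the following property. For every $0\le\beta<\alpha$, the fraction $\gamma$ of targets with $f_i(B)\ge\beta\,\mathrm{OPT}/(1+\epsilon)$ satisfies*

$$\gamma\ge\frac{\alpha-\beta}{1-\beta}.$$

***Proof*** The three guarantees follow from Lemmas 4 and 5. The rest is the saturation argument of [1]. Assume $\mathrm{OPT}>0$, and let

$$f^c(B)=\frac1M\sum_{i=1}^M\min\{f_i(B),c\}.$$

Try every positive $c=(1+\epsilon)^jf_i(\{v\})$, over all $i$, $v$ and integers $j$ with $1\le(1+\epsilon)^j\le n$. For each one, maximize $f^c$ approximately. Keep the largest $c$ whose solution $B$ has $f^c(B)\ge\alpha c$.

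By subadditivity, $f_i(\{v\})\le\mathrm{OPT}\le nf_i(\{v\})$ for some $i$ and $v$. Some candidate therefore lies in $[\mathrm{OPT}/(1+\epsilon),\mathrm{OPT}]$. For that candidate the maximum of $f^c$ is $c$, so it passes the test. The retained value thus satisfies $c\ge\mathrm{OPT}/(1+\epsilon)$. Finally, $\alpha c\le f^c(B)\le\gamma c+(1-\gamma)\beta c$. ∎

## V. Hardness Results

The guarantees for $k$ matroids and for $k$-perfectly orientable graphs are inverse linear in $k$. For exchange density, a much larger loss is unavoidable in time $n^{\mathrm{poly}(d)}$.

**Theorem 2.** *Fix $\epsilon>0$. Suppose that a randomized algorithm, given $G$ and $d$ with $d(G)\le d$, runs in time $n^{d^{O(1)}}$ and with probability at least $2/3$ returns a stable set of size at least $2^{-d^{1-\epsilon}}$ times the maximum. Then every problem in NP has a bounded-error randomized quasi-polynomial algorithm.*

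The same conclusion holds for a single target with the detection objective of Section III. Taking every $P_{1,v}=1/(2n)$ makes that objective proportional to $|B|$ within a factor of two.

The difficulty is to keep the promise on satisfiable instances. In the usual graph of a probabilistically checkable proof [21], two different accepted proofs can conflict densely. We therefore use a proof system with at most one valid proof, and show that every stable set lies almost entirely within it. We then sparsify the tests at random, as in [22]. The arithmetization uses Shen's degree reduction [23].

We need the low-degree test of Arora and Sudan [24], in its standard list-decoding form (see also [25]).

*There is a constant $c\ge1$ with the following property. Let $m,h\ge2$, let $0<\delta<1/2$, and let $\mathbb F$ be a prime field of size $q\ge(mh/\delta)^c$. Every $\phi:\mathbb F^m\to\mathbb F$ has a list of at most $\delta^{-c}$ polynomials of total degree at most $h$ such that the following holds for every family of univariate polynomials $p_{a,z}$ of degree at most $h$. For uniform $a,z\in\mathbb F^m$ and $s\in\mathbb F$, the probability that $p_{a,z}(s)=\phi(a+sz)$ while no listed polynomial agrees with $\phi$ at $a+sz$ is at most $\delta$.*

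By averaging, this also holds when $p_{a,z}$ is random but independent of $s$.

***Proof of Theorem 2*** By Valiant and Vazirani [26], it suffices to decide 3-CNF formulas with at most one satisfying assignment. Add forced variables so that there are exactly $2^r$ variables, indexed by $\{0,1\}^r$, with $r$ large. Put $m=3r+3$ and $h=2m$. Choose a prime $q$ with $\log q=\Theta(m^A)$, where the constant $A\ge2$ is fixed at the end. Let $\delta=q^{-1/(2c(m+2))}$.

*Step 1: a unique valid proof.* Write $x\in\mathbb F^m$ as $(x^1,x^2,x^3,b_1,b_2,b_3)$, with $x^j\in\mathbb F^r$. A Boolean point encodes the clause "variable $x^j$ equals $b_j$ for some $j$". Let $\Phi$ be the multilinear extension of the indicator of the formula's clauses. For a polynomial $g$, define

$$(\mathcal R_ig)(x)=(1-x_i)\,g(x|_{i\leftarrow0})+x_i\,g(x|_{i\leftarrow1}).$$

This operation does not increase total degree.

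A *proof* is a tuple $g=(g_*,g_0,\dots,g_m)$ of polynomials on $\mathbb F^m$ of total degree at most $h$. It is *valid* if the following identities hold, with $1\le i\le m$:

$$\begin{gathered}
g_*=\mathcal R_ig_*,\qquad g_*(x)=g_*(x^1,0),\\
g_0(x)=\Phi(x)\prod_{j=1}^3\big(g_*(x^j,0)-b_j\big),\qquad g_i=\mathcal R_ig_{i-1},\qquad g_m=0.
\end{gathered}\tag{6}$$

These say that $g_*$ is multilinear in the first $r$ coordinates and independent of the rest, that it determines the other polynomials, and that $g_0$ vanishes on the Boolean cube. A satisfying assignment thus gives a valid proof.

Conversely, in a valid proof every clause is satisfied by a variable at which $g_*$ is Boolean. If $g_*$ were non-Boolean at some variable, both values of that variable would extend to satisfying assignments. Hence there is exactly one valid proof if the formula is satisfiable, and none otherwise.

Checking (6) at $x$ reads $g$ at $k=2m+4$ points $y_1(x),\dots,y_k(x)$. By the Schwartz–Zippel lemma, an invalid proof passes at a uniform $x$ with probability at most $7m/q$.

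*Step 2: surfaces and tests.* Fix distinct $t_1,\dots,t_k\in\mathbb F$, with Lagrange basis polynomials $\ell_1,\dots,\ell_k$. A *surface* is a tuple $\Omega=(x,u,u',z)\in(\mathbb F^m)^4$, with parametrization

$$\Omega(s,t)=\sum_j\ell_j(t)\,y_j(x)+(u+tu')\prod_j(t-t_j)+sz .$$

There are $Q=q^{4m}$ surfaces.

A *label* of $\Omega$ is a tuple of $m+2$ polynomials in $(s,t)$, each of degree at most $h$ in $s$ and total degree at most $h(k+1)$. Its values at the points $(0,t_j)$ must pass the check (6) at $x$. If a valid proof $g$ exists, then $g\circ\Omega$ is the *true* label of $\Omega$. All other labels are *false*. The number of surfaces and the number of surface–label pairs are both at most $e^L$, where

$$L=\big(4m+(m+2)(h(k+1)+1)^2\big)\ln q=O(m^5\log q).$$

A *flag* is a triple $(\Omega,s,t)$ with $t\notin\{t_1,\dots,t_k\}$. Its point is $\Omega(s,t)$. The point of a uniform flag is uniform. A *test* chooses a uniform point $y$ and then two independent uniform flags with point $y$. Call their surfaces $\Omega$ and $\Omega'$. Labels of these surfaces *clash* in the test if their values at the two flags differ.

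*Step 3: mixing.* Let $Z,Y$ be sets of surfaces with densities $\sigma_Z,\sigma_Y$, and put $\mu=1/(q-k)$. We claim that

$$\Pr[\Omega,\Omega'\in Z]\ge\sigma_Z^2,\qquad \Pr[\Omega\in Z,\ \Omega'\in Y]\le\sigma_Z\sigma_Y+\mu\sqrt{\sigma_Z\sigma_Y}. \tag{7}$$

Let $\xi_Z(y)=\Pr[\Omega\in Z\mid y]-\sigma_Z$. The second probability equals $\sigma_Z\sigma_Y+\mathbb E[\xi_Z\xi_Y]$. Taking $Y=Z$ gives the first claim.

Let $\bar\xi_Z(\Omega)$ be the average of $\xi_Z$ over the points of the flags of $\Omega$. On a random surface, the points of two flags with different values of $t$ are independent and uniform. Hence $\mathbb E\bar\xi_Z^{\,2}\le\mu\,\mathbb E\xi_Z^2$, and

$$\mathbb E\xi_Z^2=\mathbb E[\mathbf 1_Z\,\bar\xi_Z]\le\sqrt{\sigma_Z\,\mu\,\mathbb E\xi_Z^2}.$$

So $\mathbb E\xi_Z^2\le\mu\sigma_Z$, and Cauchy–Schwarz gives the second claim.

*Step 4: false labels rarely agree.* Assign a false label $\lambda_\Omega$ to each surface in a set $Z$. We claim that

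$$\Pr[\Omega,\Omega'\in Z\text{ and their labels do not clash}]\le(m+3)\delta. \tag{8}$$

By averaging over the second flag at each point, there is a function $\phi:\mathbb F^m\to\mathbb F^{m+2}$ such that the left side is at most

$$\Pr_{(\Omega,s,t)}\big[\Omega\in Z,\ \lambda_\Omega(s,t)=\phi(\Omega(s,t))\big].$$

For a uniform flag, the line $s\mapsto\Omega(s,t)$ has uniform and independent base point and direction. The coordinates of $\lambda_\Omega(\cdot,t)$ have degree at most $h$. Apply the low-degree test to each coordinate of $\phi$. Combining the lists gives at most $\delta^{-c(m+2)}=\sqrt q$ proofs. Outside an event of probability $(m+2)\delta$, agreement with $\phi$ implies $\lambda_\Omega(s,t)=g(\Omega(s,t))$ for one of these proofs $g$.

Fix such a $g$. The probability of this equality together with $\lambda_\Omega\ne g\circ\Omega$ is at most $h(k+1)/(q-k)$. If instead $\lambda_\Omega=g\circ\Omega$, then $g$ is invalid, because the label is false, and yet $g$ passes the check at $x$. This has probability at most $7m/q$. Summing over $g$ adds $O(m^2/\sqrt q)\le\delta$, which proves (8).

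We also have $\Pr[\Omega=\Omega']\le q^m/Q\le\delta$. Indeed, each point has $Qq(q-k)/q^m$ flags, and each surface has $q(q-k)$ flags.

*Step 5: the graph and its stable sets.* Let $\tau=\lfloor\delta^{-1/3}\rfloor$, and sample $\tau Q$ independent tests. The vertices of $G$ are the surface–label pairs. Join distinct labels of the same surface. For each sampled test with $\Omega\ne\Omega'$, join all pairs of labels that clash in it. True labels never clash, so a satisfiable formula gives a stable set of size $Q$.

Consider $j=\lceil4LQ/\tau\rceil$ false labels on distinct surfaces, and let $\sigma=j/Q$. Then $\sigma^2\ge\delta^{2/3}\ge2(m+4)\delta$. By (7) and Step 4, each test creates an edge among these labels with probability at least $\sigma^2/2$. They remain stable with probability at most $\exp(-\tau Q\sigma^2/2)\le e^{-2Lj}$. There are at most $e^{Lj}$ choices of labels. Thus, with probability $1-o(1)$,

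$$\text{every stable set has at most }4LQ/\tau\text{ false labels}. \tag{9}$$

*Step 6: the exchange density.* Let $Z\subseteq Y$ be sets of surfaces with $\sigma_Z\le8L/\tau$ and $Y\neq\emptyset$. By (7) and $\tau\mu\le1$, the expected number of sampled tests with one surface in $Z$ and the other in $Y$ is at most

$$2\tau|Y|\,(8L/\tau+\mu)\le18L|Y|.$$

By the Chernoff bound, the number exceeds $108L|Y|$ with probability at most $2^{-108L|Y|}$. There are at most $(2Q)^j\le e^{2Lj}$ such pairs with $|Y|=j$. So with probability $1-o(1)$, the bound $108L|Y|$ holds for all of them.

Now take an induced bipartite subgraph of $G$. Let $Y$ be the surfaces it uses, and let $Z$ be those on which it uses a false label. Applying (9) to its two sides gives $\sigma_Z\le8L/\tau$. The subgraph has at most two labels per surface, and every edge has a false endpoint. It therefore has at least $|Y|$ vertices and at most $|Y|+4\cdot108L|Y|$ edges. Hence $d(G)\le d:=\lceil900L\rceil$.

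*Step 7: parameters.* With probability $1-o(1)$, the promise holds, and the maximum stable set has size $Q$ if the formula is satisfiable and at most $4LQ/\tau$ otherwise. The gap is $\tau/(4L)=2^{\Omega(m^{A-1})}$, whereas $d=O(m^{A+5})$. Choose $A$ so that $A-1>(1-\epsilon)(A+5)$. The supposed algorithm then separates the two cases. Building $G$ and running the algorithm take time $2^{m^{O(1)}}$, which is quasi-polynomial in the size of the formula. ∎

## VI. Conclusion

A constant guarantee for robust sensor selection does not require a description by few matroids or a good orientation of the conflicts. It is enough that any two feasible selections conflict with bounded average degree $d$. For running time $n^{\mathrm{poly}(d)}$, the best possible loss lies between $2^{d^{1-\epsilon}}$ and $2^{O(d^2)}$, under the assumption of Theorem 2. With an exact solver for linear weights, the loss is $O(d)$.

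We have not determined the correct power of $d$, and Theorem 2 does not restrict algorithms that run in time $n^{2^{O(d)}}$. The constants in Section IV were not optimized and are far too large to give useful numerical bounds for a particular array.
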